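# Adaptation and Learning under Subspace Constraints with Nearly Minimal Connectivity and a Dimension-Free Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed learning under subspace constraints requires a sparse combination matrix whose powers converge to the projector onto a prescribed subspace. This paper studies how many links such a matrix needs when the designer is free to place them. We consider $N$ agents with one real parameter each and a subspace of dimension $P<N$, and we set $m_0=NP-P(P+1)/2$. For every subspace and every $\eta\in(0,1]$, we construct in polynomial time a symmetric combination matrix with at most $(1+\eta)m_0$ links and spectral gap at least $c\eta^2$, where $c$ is an absolute constant. Conversely, for each prescribed gap some subspaces require $m_0$ links. For almost every subspace, a symmetric matrix needs more than $m_0-N$ links to converge at all. The worst-case optimum at a small gap $\epsilon$ therefore lies between $m_0$ and $(1+O(\sqrt\epsilon))m_0$, uniformly in $N$ and $P$. We also bound the number of links needed for fast mixing and for completing an existing topology. For isotropic quadratic risks, we quantify the resulting mean-square-error performance.

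## I. Introduction

In multitask learning under subspace constraints [1], [2], each of $N$ agents estimates its own parameter $w_k$. The stacked vector $w$ is known to lie in the range $\mathcal R(U)$ of a matrix $U$ with $P$ columns. The agents solve

$$\min_w\ \sum_{k=1}^N J_k(w_k)\quad\text{subject to } w\in\mathcal R(U)$$

by alternating a stochastic gradient step with a local combination step:

$$\psi_{k,i}=w_{k,i-1}-\mu\widehat{\nabla J_k}(w_{k,i-1}),\qquad w_{k,i}=\sum_{\ell}A_{k\ell}\,\psi_{\ell,i}.\tag{1}$$

The powers of $A$ must converge to the orthogonal projector $\mathcal P$ onto $\mathcal R(U)$. This happens exactly when [1]

$$AU=U,\qquad U^\top A=U^\top,\qquad \rho(A-\mathcal P)<1.\tag{2}$$

Nassif, Vlaski and Sayed [2] proved that, under (2) and regularity conditions, strategy (1) attains the centralized mean-square deviation as $\mu\to0$.

That guarantee presupposes a network that can carry $A$, since each nonzero off-diagonal entry requires a link. Larger subspaces call for denser networks [2], [3]. Section III of [2] therefore poses a design problem: add as few links as possible so that some symmetric $A$ satisfies (2) with $\rho(A-\mathcal P)\le1-\epsilon$. The problem is treated there through an $\ell_1$ relaxation, with no bound on the number of links that result.

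Two lines of work bear on this question. The first comes from rigidity theory, where $I-A$ is a positive semidefinite stress matrix of maximal rank. A lateration graph starts from a clique on $P$ agents and joins each further agent to $P$ earlier ones. It has

$$m_0\triangleq NP-\tfrac12P(P+1)\tag{3}$$

links, and it carries such a stress for configurations in general position [4]. This gives feasibility but no uniform bound on the spectral gap. Related edge counts arise for graph filters [5], and sparse stresses with large gaps have been sought numerically in formation control [6].

The second line is matrix sparsification. Entrywise sampling [7] approximates $\mathcal P$ but violates the equalities in (2). Discrepancy methods [8]–[11] can preserve linear equations exactly. When the rows of $U$ have comparable norms, they can be used to obtain a constant gap with $O(NP)$ links. Approximating $\mathcal P$ in this way, however, costs a constant multiple of (3).

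We show that the two advantages can be combined. Every subspace admits a network with arbitrarily small relative excess over $m_0$, whose gap is bounded below in terms of that excess alone. The bound does not depend on $N$, on $P$, or on the conditioning of the rows of $U$. We also show that $m_0$ cannot be lowered. For $P=1$, the construction is related to the ultrasparsifiers of [12]. We are not aware of an earlier result of this kind for general subspaces.

Section II states the results, and Section III gives the main construction. Section IV derives consequences for the performance of (1). The remaining proofs are in the appendices.

## II. Connectivity Analysis

### A. Modeling assumptions

**Assumption 1** *(Subspace and links).* Each agent holds one real parameter. The matrix $U\in\mathbb R^{N\times P}$ has orthonormal columns, with $1\le P<N$. Any two agents may be linked.

We write $u_k^\top$ for row $k$ of $U$, and set $\mathcal P=UU^\top$ and $\mathcal P^\perp=I-\mathcal P$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. A matrix $A$ is *admissible* if $AU=U$ and $U^\top A=U^\top$. Its gap is

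$$\operatorname{gap}(A)\triangleq1-\|A-\mathcal P\|,$$

which equals $1-\rho(A-\mathcal P)$ when $A$ is symmetric. Its number of links, $m(A)$, is the number of pairs $k<\ell$ for which $A_{k\ell}$ or $A_{\ell k}$ is nonzero. Running times count real arithmetic operations, with standard matrix factorizations as primitives.

For vector-valued parameters, the results apply with the total dimension in place of $N$, and they then count scalar couplings. If the constraint matrix is $U\otimes I_L$, as in the experiments of [2], then $A\otimes I_L$ has the same links and the same gap as $A$.

### B. Minimal number of links

**Theorem 1** *(Nearly minimal networks).* There is an absolute constant $c\in(0,1]$ with the following property. Under Assumption 1, for every $\eta\in(0,1]$, a deterministic polynomial-time algorithm finds a symmetric admissible matrix $A$ with $0\preceq A\preceq I$ and

$$m(A)\le(1+\eta)\,m_0,\qquad \operatorname{gap}(A)\ge c\,\eta\Big(\eta+\frac1P\Big).$$

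*Proof.* See Section III. ∎

**Theorem 2** *(Lower bounds).* Let $1\le P<N$ and $\epsilon\in(0,1]$.

(a) There is a nonempty open set of subspaces for which every admissible $A$, symmetric or not, with $\operatorname{gap}(A)\ge\epsilon$ has $m(A)\ge m_0$.

(b) For almost every subspace, every symmetric admissible $A$ with positive gap has $m(A)\ge m_0-(N-P-1)$.

(c) For consensus, $U=\mathbf 1/\sqrt N$, every symmetric admissible $A$ with $\operatorname{gap}(A)\ge\epsilon$ has $m(A)\ge N-2+\epsilon N/5$.

*Proof.* See Appendix C. ∎

Part (b) is the classical edge count of generic rigidity [13] in the present notation. It shows that, for large $P$, Theorem 1 is nearly optimal for almost every individual subspace. Part (c) shows that the gap must vanish with the excess, and that Theorem 1 has the correct order for $P=1$.

Let $m^\star(N,P,\epsilon)$ be the least number of links that suffices, for every $P$-dimensional subspace, to build a symmetric admissible matrix with gap at least $\epsilon$. This is the worst-case value of the design problem of [2] for an initially empty topology. Theorems 1 and 2(a) give, for all $1\le P<N$ and $0<\epsilon\le c$,

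$$\boxed{\,m_0\ \le\ m^\star(N,P,\epsilon)\ \le\ \Big(1+\min\big\{\sqrt{\epsilon/c},\ P\epsilon/c\big\}\Big)\,m_0\,}\tag{4}$$

These bounds concern the total number of links, and individual degrees cannot be bounded in the same way. To see this, take $P=1$, $u_1^2=1/2$ and all other $u_k$ equal. If $A$ has gap $\epsilon$, the first row of $I-A$ has diagonal entry at least $\epsilon/2$, has norm at most $2$, and is orthogonal to $U$. By Cauchy–Schwarz, agent $1$ needs at least $\epsilon^2(N-1)/16$ neighbors.

### C. Fast mixing

Call a subspace *flat* if $\mathcal P_{kk}=P/N$ and $|\mathcal P_{k\ell}|\le\sqrt P/N$ for $k\ne\ell$. Consensus is flat. So is the subspace obtained by stacking $b$ mutually unbiased bases of $\mathbb R^P$. Such bases exist when $P$ is a power of $4$ and $b\le P/2+1$ [14].

**Theorem 3** *(Mixing at average degree $d$).* Under Assumption 1, for every $d>2P+12$, a deterministic polynomial-time algorithm finds a symmetric admissible $A$ with $m(A)\le Nd/2$ and

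$$\|A-\mathcal P\|\le\rho_d\triangleq\frac{2\sqrt P}{\sqrt d-\sqrt{2P+12}},\qquad \|A-\mathcal P\|_F^2\le\frac{N\rho_d^2}{4}.$$

Conversely, if the subspace is flat, then for any $d\ge0$ every admissible $A$ with $m(A)\le Nd/2$ satisfies

$$\|A-\mathcal P\|_F^2\ge P\Big(\frac N{d+P}-1\Big).\tag{5}$$

*Proof.* See Appendix D. ∎

For flat subspaces with $P\ll d\ll N$, the Frobenius bound is thus asymptotically exact, and the spectral bound is within a factor $2+o(1)$. For consensus, the constructed matrix is nonnegative and $\rho_d=(2+o(1))/\sqrt d$. This is the Ramanujan value, which is asymptotically optimal among symmetric doubly stochastic matrices [15].

Theorem 3 certifies a positive gap only beyond $5.8NP$ links. Reaching $m_0$ requires the different construction of Section III.

### D. Completing an existing topology

When a network is already in place, the number of new links can be charged to its slow modes instead of its size.

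**Theorem 4** *(Added links).* Under Assumption 1, suppose the existing topology supports a symmetric matrix $L_0$ with $0\preceq L_0\preceq I$ and $L_0U=0$. Let $K$ be the number of eigenvalues of $L_0$ below some $\gamma\in(0,1]$. For every integer $n$ with $2K\le n\le N$, one can add at most $2nP$ links and obtain a symmetric admissible matrix with gap at least $c\gamma n/(324N)$.

*Proof.* See Appendix D. ∎

## III. Finding a Combination Matrix

The network will have a small *core* and a large *periphery*. Each peripheral agent compares its value with an interpolation from slightly more than $P$ core agents. Squaring these residuals gives a positive semidefinite matrix, but it also creates a dense block on the core. We replace that block by a low-rank matrix that acts identically on the subspace. The replacement can then be sparsified at small cost.

### A. Three tools

For a set $C$ of agents, $U_C$ denotes the corresponding rows of $U$. We use the following result of Avron and Boutsidis [16, Theorem 3.5]. For every integer $r$ with $P<r\le N$, a deterministic polynomial-time algorithm finds $C$ with $|C|\le r$ such that $U_C$ has rank $P$ and

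$$\|U_C^\dagger\|^2\le\frac{(1+\sqrt{N/r})^2}{(1-\sqrt{P/r})^2}\le\frac{16Nr}{(r-P)^2}.\tag{6}$$

Enlarging $C$ preserves this bound. The other two tools are proved in the appendices, and both proofs are deterministic polynomial-time algorithms.

**Lemma 1** *(Symmetric rounding).* Let $B$ be a symmetric $n\times n$ matrix, let $\delta>0$, and fix $r$ linear functionals on symmetric matrices. There is a symmetric $\Delta$, annihilated by these functionals, such that $\|\Delta\|\le\delta$, $\|\Delta\|_F^2\le n\delta^2/4$, and

$$m(B+\Delta)\le\Big(\sqrt{r+6n}+\sqrt{2n}\,\|B\|_F/\delta\Big)^2.$$

Each entry of $B+\Delta$ is a nonnegative multiple of the corresponding entry of $B$.

*Proof.* See Appendix A. ∎

**Lemma 2** *(Sparse interpolation).* Let $X\in\mathbb R^{n\times P}$, let $W^o$ be a matrix with $n$ columns and rows $(w_k^o)^\top$, and let $s\ge0$ be an integer. There is a matrix $W$ with at most $P+s$ nonzero entries in each row such that $WX=W^oX$ and

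$$\|W-W^o\|^2\le\frac{24}{s+1}\Big(\|W^o\|_F^2+n\max_k\|w_k^o\|^2\Big).$$

*Proof.* See Appendix B. ∎

### B. Proof of Theorem 1

Set $\alpha=\eta/1370$. Since $m_0\ge NP/2$, it suffices to use at most $m_0+685\alpha NP$ links. We will use the identity

$$\binom{P+j}2+(N-P-j)P=m_0+\binom j2.\tag{7}$$

**Step 1: the core.** We choose a set $C$ of $n>P$ agents, with complement $R$, such that

$$\|U_C^\dagger\|^2\le32/\alpha,\qquad n\|u_k\|^2\le3P\quad\text{for } k\in R.\tag{8}$$

*Case 1: $\alpha N\le P$.* Let $j=\lceil\sqrt{\alpha NP}\rceil$. Then $1\le j\le P$ and $\binom j2\le\alpha NP$.

If $P+j\ge N$, we output $A=\mathcal P$. It has gap one and at most $\binom N2=m_0+\binom{N-P}2\le m_0+\alpha NP$ links.

Otherwise, apply (6) with $r=P+j$ and enlarge $C$ to size $n=r\le2P$. Then (8) holds because $j^2\ge\alpha NP$ and $\|u_k\|\le1$.

*Case 2: $\alpha N>P$.* Let $j=\lceil\alpha N\rceil$, so that $P<j\le2\alpha N$. Apply (6) with $r=P+j\le2j$, and then add to $C$ the $j$ agents with the largest $\|u_k\|$. This gives $P<n\le3j\le6\alpha N$ and $\|U_C^\dagger\|^2\le32N/j$. Since $\sum_k\|u_k\|^2=P$, every remaining agent has $\|u_k\|^2\le P/j$. Hence (8) holds.

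**Step 2: the periphery.** The matrix $W^o=U_RU_C^\dagger$ satisfies $W^oU_C=U_R$. By (8),

$$\|W^o\|^2\le\frac{32}\alpha,\qquad \|W^o\|_F^2+n\max_k\|w_k^o\|^2\le\frac{128P}\alpha.$$

Apply Lemma 2 with $X=U_C$ and $s=\lfloor\alpha P\rfloor$, noting that $(1+\alpha P)/2\le s+1\le P$. We obtain $W$ with $WU_C=U_R$, at most $(1+\alpha)P$ nonzero entries per row, and

$$\|W\|^2\le\frac{64}\alpha+\frac{6144P}{\alpha(s+1)}\le\Lambda\triangleq\frac{12416}{\alpha(\alpha+1/P)}.$$

Set $\theta=1/(4\Lambda)\le1/4$ and $F=\theta W^\top W$, so that $0\preceq F\preceq I/4$.

**Step 3: the core block.** Let $\Pi$ be the projector onto $\mathcal R(U_C)\subset\mathbb R^n$, and define

$$B^o=\Pi^\perp+F-\Pi^\perp F\,\Pi^\perp .$$

Then $B^o-I=\Pi(F-I)+\Pi^\perp F\Pi$. The two terms are orthogonal in the Frobenius inner product, and each has rank at most $P$ and norm at most one. Thus $\|B^o-I\|_F^2\le2P$.

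In Case 1, set $\Delta=0$. In Case 2, apply Lemma 1 to $B^o-I$ with $\delta=1/4$ and the $nP$ equations $\Delta U_C=0$. Let $B=B^o+\Delta$. In Case 2,

$$m(B)\le n\big(\sqrt{P+6}+8\sqrt P\big)^2\le114nP\le684\alpha NP.\tag{9}$$

In both cases $\Delta=\Pi^\perp\Delta\Pi^\perp$, and therefore

$$\tfrac12\Pi^\perp\preceq B-F\preceq\tfrac54\Pi^\perp.\tag{10}$$

**Step 4: the gap.** List the core agents first, and set

$$L=\begin{bmatrix}B&-\theta W^\top\\-\theta W&\theta I\end{bmatrix},\qquad A=I-\tfrac12L.$$

For $x=(x_C,x_R)$,

$$x^\top Lx=x_C^\top(B-F)x_C+\theta\|x_R-Wx_C\|^2.\tag{11}$$

This form is nonnegative and vanishes on $\mathcal R(U)$, so $LU=0$. Moreover, $\|L\|\le\frac54+\theta(1+\|W\|^2)\le2$. Hence $A$ is admissible and $0\preceq A\preceq I$.

Put $a=\Pi^\perp x_C$ and $b=x_R-Wx_C$, and choose $v$ with $U_Cv=\Pi x_C$. Then $x-Uv=(a,\ b+Wa)$. By (10) and (11),

$$\frac\theta2\|\mathcal P^\perp x\|^2\le\Big(\frac\theta2+\theta\|W\|^2\Big)\|a\|^2+\theta\|b\|^2\le\frac12\|a\|^2+\theta\|b\|^2\le x^\top Lx.$$

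Consequently $\operatorname{gap}(A)\ge\theta/4\ge c\eta(\eta+1/P)$ for an absolute constant $c$.

**Step 5: the links.** The periphery contributes at most $(N-n)P+\alpha NP$ links. In Case 1, identity (7) bounds the total by $m_0+2\alpha NP$. In Case 2, we have $(N-n)P\le m_0$, and (9) bounds the total by $m_0+685\alpha NP$. ∎

The constant $c$ produced by this proof is very small, and we have not tried to optimize it.

## IV. Mean-Square-Error Performance

To translate link counts into learning performance, we consider an isotropic model. Let $J_k(w_k)=\frac12(w_k-w_k^o)^2$ with $w^o\in\mathcal R(U)$. Let the gradient noises be independent across agents and time, with zero mean and variance $\sigma^2>0$, and let $0<\mu<1$.

Suppose $A$ satisfies (2), and write $E=A-\mathcal P$. The error in (1) obeys $\tilde w_i=A\big((1-\mu)\tilde w_{i-1}-\mu s_i\big)$, where $s_i$ is the noise. Since $\|A^j\|_F^2=P+\|E^j\|_F^2$, the steady-state error per agent is

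$$\xi(A)=\frac{\mu^2\sigma^2}N\sum_{j\ge1}(1-\mu)^{2j-2}\big(P+\|E^j\|_F^2\big).$$

The centralized value is $\xi(\mathcal P)=\mu\sigma^2P/((2-\mu)N)$, in agreement with [2]. Let $\chi(A)=\xi(A)/\xi(\mathcal P)-1$ be the relative loss. Keeping the first term of the series, or using $\|E^j\|_F\le\|E\|^{j-1}\|E\|_F$, gives

$$\frac{\mu(2-\mu)}P\|E\|_F^2\ \le\ \chi(A)\ \le\ \frac{\mu(2-\mu)}P\,\frac{\|E\|_F^2}{1-\|E\|^2},$$

where the upper bound requires $\|E\|<1$. Substituting Theorems 1 and 3 yields the following.

**Corollary 1** *(Loss due to limited connectivity).* In the isotropic model:

(a) For every subspace, the matrix of Theorem 1 has $\chi(A)\le2\mu N/(c\eta^2P)$.

(b) For every subspace, as $d/P\to\infty$, the matrix of Theorem 3 has $\chi(A)\le(1+o(1))\,\mu(2-\mu)N/d$.

(c) For a flat subspace, every $A$ that satisfies (2) with average degree at most $d$ has $\chi(A)\ge\mu(2-\mu)\big(N/(d+P)-1\big)$.

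For fixed $\eta$, a nearly minimal network therefore matches the centralized solution once $\mu\ll P/N$, whatever the subspace. For flat subspaces with $P\ll d\ll N$, the best achievable relative loss is asymptotically $\mu(2-\mu)N/d$.

## V. Conclusion

For scalar agents with unrestricted link placement, we determined the worst-case number of links required by learning under subspace constraints. It equals $NP-P(P+1)/2$, up to a factor that tends to one with the prescribed gap, uniformly in $N$ and $P$.

Three questions remain open. The first is whether the term $\sqrt\epsilon$ in (4) is sharp for large $P$. The second is whether (4) holds for links between agents with arbitrary block sizes. The third is how the count changes when links have limited range.

## Appendix A: Proof of Lemma 1

The proof is a deterministic discrepancy walk in the style of [9], [17]. Its barrier is suggested by Lehner's formula for the norm of a free semicircular matrix [18]. A related use of free probability appears in [11]. Here the cross terms are removed by extra linear constraints, which avoids logarithmic losses.

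We may assume $n\ge3$ and $B\ne0$, and rescale so that $\delta=2$. Put

$$a=r+6n,\qquad b=n\|B\|_F^2/2,\qquad \kappa=1+\sqrt{a/b}.$$

The required bound on the number of links is then $\kappa b+\kappa a/(\kappa-1)$.

**Setup.** For each link $e$ of $B$, let $p_e=\min\{1,\kappa nB_e^2\}$ and $c_e=B_e/p_e$. Note that $\sum_ep_e\le\kappa b$. We move a vector $x$, with coordinates in $[0,1]$, starting from $x=p$. Let $\Delta$ be the symmetric matrix with entries $c_e(x_e-p_e)$ on these links and zeros elsewhere. Then $B+\Delta$ has off-diagonal entries $c_ex_e$. Define

$$\nu_k=\kappa\sum_{e\ni k}c_e^2x_e(1-x_e),\qquad M_\pm=2I\mp\Delta-\operatorname{diag}(\nu),\qquad Z_\pm=M_\pm^{-1}.$$

Let $\zeta=1+2/n^2$ and $q=\lceil\log(4n)/\log\zeta\rceil$. The potential is

$$\Psi=\sum_\pm\sum_k\big((Z_\pm)_{kk}\big)^q.$$

Initially $\nu_k\le1$, so $M_\pm\succeq I$ and $\Psi\le2n$. We maintain $M_\pm\succ0$ and $\Psi\le4n$. These conditions imply $(Z_\pm)_{kk}\le\zeta$ and $\|Z_\pm\|\le2n$.

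**Choice of direction.** Suppose the number $f$ of coordinates with $0<x_e<1$ exceeds $\kappa a/(\kappa-1)$. For $h$ supported on these coordinates, let $H$ be the symmetric matrix with entries $c_eh_e$. Impose the following linear conditions:

1. The $r$ given functionals vanish on $H$.
2. $\sum_eh_e=0$ and $\operatorname{Tr}(\Delta H)=0$.
3. Each $\nu_k$ has zero derivative along $h$.
4. The matrices $Z_\pm HZ_\pm$ and $HZ_\pm$ have zero diagonals.

There are $r+5n+2\le a-1$ equations. Since $f\le n^2/2$, their solution space $\mathcal S$ satisfies

$$\dim\mathcal S>f/\kappa+1\ge\zeta f/\kappa.$$

Let $Y_\pm=Z_\pm\operatorname{diag}\big((Z_\pm)_{kk}^{q-1}\big)Z_\pm$, and define the quadratic forms

$$Q(h)=\sum_\pm\operatorname{Tr}(Y_\pm HZ_\pm H),\qquad T(h)=\sum_\pm\sum_{k,\ell}(Y_\pm)_{kk}H_{k\ell}^2 .$$

We claim that some nonzero $h\in\mathcal S$ has $Q(h)\le\kappa T(h)$.

Fix a sign, and write $Y$ and $Z$ as Gram matrices of vectors $y_k$ and $z_k$. Put $g_{k\ell}=z_\ell-Z_{k\ell}z_k/(2Z_{kk})$. On $\mathcal S$ we have $\sum_\ell H_{k\ell}Z_{k\ell}=0$ for each $k$, so

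$$\operatorname{Tr}(YHZH)=\Big\|\sum_{k,\ell}H_{k\ell}\,y_k\otimes z_\ell\Big\|^2=\Big\|\sum_{k,\ell}H_{k\ell}\,y_k\otimes g_{k\ell}\Big\|^2.\tag{12}$$

With $\omega=Z_{k\ell}/\sqrt{Z_{kk}Z_{\ell\ell}}\in[-1,1]$, direct calculation gives

$$\|g_{k\ell}\|^2=Z_{\ell\ell}\big(1-\tfrac34\omega^2\big),\qquad g_{k\ell}^\top g_{\ell k}=\tfrac14\omega^3\sqrt{Z_{kk}Z_{\ell\ell}}.$$

Therefore

$$\|y_k\otimes g_{k\ell}+y_\ell\otimes g_{\ell k}\|^2\le\big(1-\tfrac34\omega^2+\tfrac14|\omega|^3\big)(Y_{kk}Z_{\ell\ell}+Y_{\ell\ell}Z_{kk})\le\zeta(Y_{kk}+Y_{\ell\ell}).$$

Summing the last expression in (12) over the two signs defines a positive semidefinite form $Q'$ on $\mathbb R^f$ that agrees with $Q$ on $\mathcal S$. The form $T$ is diagonal and positive definite, and the last display shows that $Q'_{ee}\le\zeta T_{ee}$. The values of $Q$ on a $T$-orthonormal basis of $\mathcal S$ thus sum to at most $\operatorname{Tr}(T^{-1}Q')\le\zeta f$. One of them is at most $\kappa$, which proves the claim.

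**The step.** Normalize $h$ so that $\kappa\|H\|_F^2=1$. Let $D=\operatorname{diag}\big(\kappa\sum_\ell H_{k\ell}^2\big)$, which has trace one. Along $x+th$, condition 3 gives $M_\pm(t)=M_\pm\mp tH+t^2D$. Hence

$$Z_\pm(t)=Z_\pm\pm tZ_\pm HZ_\pm+t^2Z_\pm(HZ_\pm H-D)Z_\pm+O(t^3).$$

By condition 4, the linear term has zero diagonal. So $\Psi(t)$ has no linear term, and its quadratic coefficient is $q\,(Q(h)-\kappa T(h))\le0$.

For $0\le t\le1/(8nq)$ we have $M_\pm(t)\succeq(1-\frac1{2q})M_\pm$. On this interval, $(Z_\pm(t))_{kk}^q\le8n$, and the first three derivatives of $Z_\pm(t)$ have norm $O(n^4)$. Thus $|\Psi'''(t)|\le\Gamma$ for some $\Gamma=n^{O(1)}$ depending only on $n$.

Take $t=\tau\triangleq\min\{1/(8nq),1/\Gamma\}$, stopping earlier if a coordinate reaches $0$ or $1$. The step increases $\Psi$ by at most $t^2$ and decreases $\sum_k\nu_k$ by exactly $t^2$. Since $0\le\sum_k\nu_k\le n$, the squared step lengths sum to at most $n$. Therefore $\Psi\le3n$ throughout, and there are at most $n/\tau^2+n^2$ steps.

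**Termination.** At the end, at most $\kappa a/(\kappa-1)$ coordinates are fractional. At most $\sum_ex_e=\sum_ep_e\le\kappa b$ coordinates equal one. The inequalities $M_\pm\succ0$ and $\nu\ge0$ give $\|\Delta\|\le2$. Finally, $\operatorname{Tr}(\Delta H)=0$ at every step, so $\|\Delta\|_F^2=\sum t^2/\kappa\le n$. ∎

## Appendix B: Proof of Lemma 2

We first treat a single row. The next lemma is an approximate Carathéodory theorem that keeps $P$ equations exact. Its greedy step is the pruning rule of Hassibi and Stork [19], restricted to a suitable subspace.

**Lemma 3** *(Pruning one row).* Let $G\succ0$ be $n\times n$, let $X\in\mathbb R^{n\times P}$ and $w^o\in\mathbb R^n$, and let $s\ge0$ be an integer. There is a vector $w$ with at most $P+s$ nonzero entries such that $X^\top w=X^\top w^o$ and

$$\|w-w^o\|_G^2\triangleq(w-w^o)^\top G(w-w^o)\le\frac{12\operatorname{Tr}(G)\|w^o\|^2}{s+1}.$$

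*Proof.* Define $\|w\|_*=\sum_\ell\sqrt{G_{\ell\ell}}\,|w_\ell|$. Then $\|w\|_G^2\le\|w\|_*^2\le\operatorname{Tr}(G)\|w\|^2$. Start from $w=w^o$.

Suppose first that $s\le2$. While $w$ has more than $P$ nonzero entries, there is a nonzero $h$, supported on those entries, with $X^\top h=0$. Choose its sign so that $\|w\|_*$ does not increase along $h$, and move until an entry vanishes. At the end, $\|w-w^o\|_G^2\le4\|w^o\|_*^2$, which suffices.

Now let $s\ge3$, and suppose $w$ has $f>P+s$ nonzero entries. Consider the vectors $h$ supported on those entries that satisfy

$$X^\top h=0,\qquad \sum_\ell\sqrt{G_{\ell\ell}}\operatorname{sign}(w_\ell)h_\ell=0,\qquad h^\top G(w-w^o)=0.$$

They form a space of dimension $j\ge f-P-2$. Let $h^1,\dots,h^j$ be a $G$-orthonormal basis of this space, and put $S=\sum_ih^i(h^i)^\top$. The Cauchy–Schwarz and Bessel inequalities give $(SG)_{\ell\ell}\le\sqrt{S_{\ell\ell}G_{\ell\ell}}$. Summing over $\ell$,

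$$j=\operatorname{Tr}(SG)\le\sum_\ell\sqrt{S_{\ell\ell}G_{\ell\ell}}.$$

Among the indices with $S_{\ell\ell}>0$, choose $\ell$ to minimize $\lambda=|w_\ell|/\sqrt{S_{\ell\ell}}$. The last inequality gives $\lambda\le\|w\|_*/j$. Take

$$h=-\frac{w_\ell}{S_{\ell\ell}}\,Se_\ell ,$$

where $e_\ell$ is the $\ell$-th coordinate vector. This $h$ lies in the space above and cancels $w_\ell$. Since $SGS=S$, it has $\|h\|_G=\lambda$. It also satisfies $|h_k|\le\lambda\sqrt{S_{kk}}\le|w_k|$ for every $k$.

Replacing $w$ by $w+h$ therefore reverses no sign, preserves $\|w\|_*$, and shrinks the support. It increases $\|w-w^o\|_G^2$ by $\lambda^2\le\|w^o\|_*^2/(f-P-2)^2$. Repeating until $f\le P+s$, the total error is at most

$$\|w^o\|_*^2\sum_{i\ge s-1}\frac1{i^2}\le\frac{\|w^o\|_*^2}{s-2}\le\frac{4\|w^o\|_*^2}{s+1}.\qquad∎$$

To prove Lemma 2, we choose the rows in turn, using the upper barrier of Batson, Spielman and Srivastava [20]. Zero rows are left unchanged. For the other rows, let

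$$\beta_k=\frac{12\|w_k^o\|^2}{s+1},\qquad \beta=\max_k\beta_k.$$

Let $\Sigma$ be the sum of the outer products of the row errors chosen so far. We maintain a number $u$ such that

$$\Sigma\prec uI,\qquad \operatorname{Tr}(uI-\Sigma)^{-1}\le\frac1{2\beta}.$$

Initially $\Sigma=0$ and $u=2n\beta$.

For row $k$, set $u'=u+2\beta_k$ and $Z=(u'I-\Sigma)^{-1}$, and define

$$G=Z+\frac{Z^2}{2\beta_k\operatorname{Tr}Z^2}.$$

Then $\operatorname{Tr}G\le1/\beta_k$. Lemma 3 supplies a row whose error $v=w_k-w_k^o$ satisfies $v^\top Gv\le1$. This forces $v^\top Zv<1$, so $\Sigma+vv^\top\prec u'I$. By the Sherman–Morrison formula,

$$\operatorname{Tr}(u'I-\Sigma-vv^\top)^{-1}=\operatorname{Tr}Z+\frac{v^\top Z^2v}{1-v^\top Zv}\le\operatorname{Tr}Z+2\beta_k\operatorname{Tr}Z^2\le\operatorname{Tr}(uI-\Sigma)^{-1}.$$

The invariant is thus preserved with $u'$ in place of $u$. After the last row, $\|W-W^o\|^2=\|\Sigma\|\le2n\beta+2\sum_k\beta_k$, as claimed. ∎

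## Appendix C: Proof of Theorem 2

If $A$ is admissible with gap at least $\epsilon$, then $L=I-A$ satisfies

$$LU=0,\qquad U^\top L=0,\qquad \|L\|\le2,\qquad x^\top Lx\ge\epsilon\|\mathcal P^\perp x\|^2.\tag{13}$$

**Part (a).** Consider vectors $v_1,\dots,v_{N-P}\in\mathbb R^P$ of norm less than one. Require each $v_j$ to be at distance more than $\tau$ from the span of any $P-1$ other vectors in the list $e_1,\dots,e_P,v_1,\dots,v_{N-P}$. For small $\tau\in(0,1)$, such families form a nonempty open set. Every coordinate of every $v_j$ then exceeds $\tau$ in modulus.

Let $\delta=\epsilon\tau^2/(5N^2)$, and let $V$ have rows $\delta^jv_j^\top$. The ranges of the matrices

$$\hat U=\begin{bmatrix}I_P\\V\end{bmatrix}$$

form an open set of subspaces. Denote the rows of $\hat U$ by $\hat u_k^\top$.

Fix $k=P+j$ with $j\ge1$. Since $\hat U^\top\hat U\succeq I$, we have $\mathcal P_{kk}\le\delta^{2j}\le1/2$. By (13), $L_{kk}\ge\epsilon/2$. Row $k$ of $L\hat U=0$ gives

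$$\Big\|L_{kk}\delta^jv_j+\sum_{\ell<k}L_{k\ell}\hat u_\ell\Big\|=\Big\|\sum_{\ell>k}L_{k\ell}\hat u_\ell\Big\|\le2N\delta^{j+1}.$$

If fewer than $P$ of the entries $L_{k\ell}$ with $\ell<k$ were nonzero, the left side would exceed $\epsilon\tau\delta^j/2$. This contradicts the choice of $\delta$. So each of the last $N-P$ agents has at least $P$ earlier neighbors.

Next, let $T$ be the lower right block of $L$, of order $N-P$. The equations $L\hat U=0$ and $\hat U^\top L=0$ show that the upper left block equals $V^\top TV$. In each entry of this block, the term containing $T_{11}$ has modulus at least $\epsilon\tau^2\delta^2/2$. The other terms total at most $2N^2\delta^3$, which is smaller. Hence the first $P$ agents form a clique, and $m(A)\ge P(N-P)+\binom P2=m_0$.

**Part (b).** Call a subspace *general* if every $P$ rows of $U$ are linearly independent. Almost every subspace is general. Fix a graph with $m$ links, and let $\mathcal L$ be the space of symmetric matrices supported on its links and the diagonal. Then $\dim\mathcal L=N+m$.

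The symmetric matrices of corank $P$ form a manifold of codimension $P(P+1)/2$. Its normal space at a matrix with kernel $\mathcal R(U)$ is $\{UQU^\top:Q=Q^\top\}$. We show that $\mathcal L$ meets this manifold transversally at every $L\in\mathcal L$ whose kernel is general.

A nonzero vector in a general subspace has at most $P-1$ zero entries, so no row of $L$ vanishes. Row $k$ is therefore a linear dependence among the vectors $u_\ell$ in the closed neighborhood of $k$. By generality, these vectors span $\mathbb R^P$. If $UQU^\top$ is orthogonal to $\mathcal L$, then $u_k^\top Qu_\ell=0$ throughout that neighborhood. Thus $Qu_k=0$ for every $k$, and $Q=0$.

These matrices $L$ consequently form a manifold of dimension $N+m-P(P+1)/2$. The map $L\mapsto\ker L$ is smooth and invariant under scaling, so its rank is at most this dimension minus one. By Sard's theorem, its image has measure zero unless

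$$N+m-\tfrac12P(P+1)-1\ge P(N-P).$$

This inequality is $m\ge m_0-(N-P-1)$. There are finitely many graphs, and a positive gap forces $\ker(I-A)=\mathcal R(U)$. The claim follows.

**Part (c).** The graph of $A$ is connected, so it has a spanning tree. Let $S$ contain a centroid of this tree and one endpoint of each link outside the tree. Then $|S|\le m(A)-N+2$, and each component $T_i$ left after deleting $S$ has at most $N/2$ agents. Using (13) and $L\mathbf 1=0$,

$$\frac\epsilon2(N-|S|)\le\sum_i\mathbf 1_{T_i}^\top L\mathbf 1_{T_i}=\mathbf 1_{S^c}^\top L\mathbf 1_{S^c}=\mathbf 1_S^\top L\mathbf 1_S\le2|S|.$$

Thus $|S|\ge\epsilon N/5$. ∎

## Appendix D: Proofs of Theorems 3 and 4

**Theorem 3.** Apply Lemma 1 with $B=\mathcal P$, $\delta=\rho_d$ and the $NP$ equations $\Delta U=0$. The matrix $A=\mathcal P+\Delta$ is admissible and obeys both norm bounds. It has at most $N(\sqrt{P+6}+\sqrt{2P}/\rho_d)^2=Nd/2$ links.

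For the converse, admissibility gives $\operatorname{Tr}(A\mathcal P)=P$ and $\|A\|_F^2=P+\|A-\mathcal P\|_F^2$. By flatness, the squares of the entries of $\mathcal P$ on the support of $A$ sum to at most $P(P+d)/N$. Cauchy–Schwarz then gives

$$P^2\le\big(P+\|A-\mathcal P\|_F^2\big)\,\frac{P(P+d)}N,$$

which is (5). ∎

**Theorem 4.** Let the columns of $V$ be orthonormal eigenvectors of $L_0$ for its $K$ eigenvalues below $\gamma$. Then $\mathcal R(U)\subset\mathcal R(V)$. Applying (6) to $V$ gives a set $C$ of $n$ agents such that

$$\|y\|\le8\sqrt{N/n}\,\|y_C\|\qquad\text{for all } y\in\mathcal R(V).$$

Let $\Pi$ be the projector onto $\mathcal R(U_C)$. Theorem 1 with $\eta=1$, applied on $C$, gives a matrix $L_C$ with at most $2nP$ links and $c\Pi^\perp\preceq L_C\preceq\Pi^\perp$. Extend $L_C$ by zeros, and set $L=(L_0+L_C)/2$. Then $0\preceq L\preceq I$ and $LU=0$.

Write $x=y+z$ with $y\in\mathcal R(V)$ and $z\perp\mathcal R(V)$, so that $\gamma\|z\|^2\le x^\top L_0x$. Choose $g\in\mathcal R(U)$ with $g_C=\Pi x_C$. Then $\|(y-g)_C\|\le\|\Pi^\perp x_C\|+\|z\|$, and so

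$$\|\mathcal P^\perp x\|^2\le\|x-g\|^2\le\frac{162N}n\big(\|\Pi^\perp x_C\|^2+\|z\|^2\big)\le\frac{324N}{c\gamma n}\,x^\top Lx.$$

The matrix $A=I-L$ has the required gap. ∎
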